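# How Many Outputs Does a Random Recurrent Network Need for ℓ1 Recovery of Sparse Inputs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kafashan, Nandi and Ching proposed recovering the sparse input of a recurrent linear network, together with its unknown initial state, by ℓ1 minimization. We determine how many outputs this requires in a large isotropic random network. With $n$ nodes and $s$ active inputs per step, there is a sharp threshold at $2Hn/\ln(n/s)$ outputs, where $H$ is the maximum of the Green potential of the limiting spectrum. Above it, every sparse input is recovered, exactly without noise and stably with noise. Below it, the method is blind to the beginning or the end of the record, however long the record is. A Gaussian network therefore needs order $n/\ln n$ outputs even for $s=1$, although three outputs determine the input. Without leak, the best Gaussian network has spectral radius $\sqrt e$ and needs $n/(e\ln(n/s))$ outputs.

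## I. Introduction

This paper concerns the network

$$r_{k+1}=Ar_k+Bu_k,\qquad y_k=Cr_k+e_k, \tag{1}$$

with states $r_k\in\mathbb R^n$, $s$-sparse inputs $u_k\in\mathbb R^m$ and outputs $y_k\in\mathbb R^p$. The initial state is unknown and need not be sparse. We ask how small $p$ can be if the input is to be found by minimizing its ℓ1 norm.

### A. Motivation

In [1], this model describes a sensory pathway with afferent, recurrent and output stages. Two conditions are proposed there for $p<n$: a restricted isometry property (RIP) of $CB$, and a rank condition that separates the initial state from the input. Gaussian networks satisfy both with order $s\ln(m/s)$ outputs. This suggests that a small readout suffices for a large network.

The experiments in [1], however, all use $p>n/2$. Moreover, both conditions are unchanged when $A$ is multiplied by a nonzero scalar, so they cannot tell which recurrent gain is best. We show that for $p\ll n$ the spectrum of $A$ decides whether recovery succeeds.

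### B. Paper Contributions

1. We locate the threshold on $p$, including its constant, for Gaussian and other isotropic networks with any leak and any gain (Corollary 8).
2. Below the threshold, we show that at one end of the record no minimizer has $s$ active channels (Theorem 4). The noiseless recovery theorem of [1, Sec. III-C] therefore fails for Gaussian networks (Remark 9).
3. Above the threshold, we prove recovery for all moving supports, with an error per step that does not grow with the horizon (Theorem 7).
4. We show that the obstruction is confined to the ends of the record (Theorem 10).

### C. Prior Results in Sparse Input Recovery

Sefati, Cowan and Vidal [2] gave a coherence condition for ℓ1 recovery. The closest work is that of Poe, Mallada and Vidal [3], who characterized recovery at a fixed horizon by a nullspace property. They deduced that the nullspace property of $\ker CB$ is necessary for input recovery, and that the nullspace property of $(CB)^{-1}CA\ker C$ is sufficient. For a generic network with $p\le n/2$, the second space is all of $\mathbb R^m$. These tests thus leave open the range from order $s\ln(m/s)$ to $n/2$. To our knowledge, the threshold has not been studied. Invertibility without regard to the decoder is treated in [4], and [5] is a recent survey.

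Several other results are related in spirit. Orthogonal networks store temporally sparse signals well when the whole state is read [6]. Basis pursuit can provably fail on structured matrices from control [7]. Eigenvalue location bounds control energy [8], and Olshevsky [9] expressed such bounds through logarithmic capacity. Unstable eigenvalues determine the data rate needed for stabilization [10].

Our proofs use the staircase and Brunovský forms [11], [12], a block version of Trotter's reduction of Gaussian matrices [13], Hörmander's $\bar\partial$ method for Bézout identities [14], and the chaos bound of [15]. The main new estimate is that the Brunovský basis of an isotropic network has condition number $e^{o(n/p)}$ after explicit rescaling.

### D. Paper Outline

Section II specifies the networks. Section III proves the main theorems, and Section IV evaluates the threshold in three examples. Section V concludes. The lemmas are proved in the appendices.

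## II. Problem Formulation

Given $y_0,\dots,y_K$, with $\|e_k\|\le\epsilon$, the estimator of [1] is

$$(P2)\qquad \min_{(r_k),(u_k)}\ \sum_{k=0}^{K-1}\|u_k\|_1\quad\text{subject to}\quad r_{k+1}=Ar_k+Bu_k,\quad \|y_k-Cr_k\|\le\epsilon .$$

Problem $(P1)$ is the case $\epsilon=0$. Unmarked norms are Euclidean or operator norms. The norm of a sequence is that of the stacked vector.

Let $n\to\infty$, put $\ell=\ln(n/s)$, and assume

$$1\le s<n,\qquad m\ge 2n,\qquad \ln\ln m=o(\ell). \tag{2}$$

For example, $m$ may be polynomial in $n$ and $s\le n^{0.99}$. We write w.h.p. for "with probability tending to one."

The matrix $C$ is any deterministic matrix of rank $p$. The entries of $B$ are independent $N(0,1/n)$. The recurrent matrix is $A=\alpha I+M$, where $\alpha\in\mathbb R$ is fixed. The matrix $M$ is independent of $B$ and belongs to one of two ensembles, each with a *profile* $t$ on $[0,1]$.

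- **(E1)** The entries of $M$ are independent $N(0,g^2/n)$, with $g>0$ fixed. Put $t(x)=g\sqrt x$.
- **(E2)** $M=UD$, where $U$ is Haar orthogonal and $D$ is deterministic. The norms $\|D\|$ and $\|D^{-1}\|$ are bounded, and the spectral distribution of $D^TD$ tends to $\nu$. Put $t(x)=\mathcal S_\nu(x-1)^{-1/2}$, where $\mathcal S_\nu$ is Voiculescu's S-transform.

Both profiles are continuous and nondecreasing. In (E2), $t(0)^{-2}=\int y^{-1}d\nu(y)$ [16].

Let $\mu$ be the law of $\alpha+t(x)e^{i\vartheta}$, for independent uniform $x\in[0,1]$ and $\vartheta\in[0,2\pi]$. This is the limiting spectrum of $A$ in the circular law and the single ring theorem [16], [17], though we do not use that convergence. Define

$$G(z)=\int\ln^+\left|\frac{1-\bar\lambda z}{z-\lambda}\right|d\mu(\lambda),\qquad H=\max_{z\in\mathbb C\cup\{\infty\}}G(z). \tag{3}$$

Inside the unit circle $\mathbb T$, $G$ is the Green potential of the stable spectrum. Outside, it is that of the unstable spectrum.

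## III. Results

We first reduce the network to parallel chains. We then treat the two sides of the threshold, and finally inputs that vanish near the ends of the record.

### A. Preliminaries

*Definition 1:* A sequence $(w_k)_{k=0}^{K-1}$ is *silent* if $w_k=r_{k+1}-Ar_k$ for some $r_0,\dots,r_K\in\ker C$. A complex sequence is silent if its real and imaginary parts are.

Two inputs $u$ and $u+h$ can produce the same output exactly when $(Bh_k)$ is silent.

In all the lemmas we assume that, for an integer $L$,

$$L\to\infty,\qquad L\le n^{1/3},\qquad p=\lfloor n/(L+\tfrac12)\rfloor . \tag{4}$$

Other values of $p$ will be handled by adding or discarding outputs. For large $n$, the remainder $q=n-Lp$ lies in $[p/2,2p/3]$. Put $L_i=L$ for $i\le q$ and $L_i=L-1$ for $q<i\le p$. Also put $t_a=t(a/L)$ and $\pi_a=t_1\cdots t_a$, with $\pi_0=1$.

*Lemma 2 (Chain basis):* W.h.p. there are vectors $\xi_1,\dots,\xi_p$, depending only on $M$ and $C$, such that

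$$b_{ia}=M^a\xi_i/\pi_a,\qquad 1\le i\le p,\quad 0\le a\le L_i,$$

form a basis of $\mathbb R^n$. Those with $a<L_i$ span $\ker C$. The basis matrix $Q$ satisfies $\|Q\|,\|Q^{-1}\|\le e^{o(L)}$.

*Proof:* See Appendix A. ∎

We work on this event and write $x^{ia}$ for the coordinates of $x$ in this basis. For a Laurent polynomial $f=\sum f_jz^j$, put $(f\star w)_k=\sum_jf_jw_{k+j}$ wherever the terms are defined. Then $(ff')\star w=f\star(f'\star w)$ and $\|f\star w\|\le\max_{\mathbb T}|f|\,\|w\|$.

A record can be read forward, or backward by replacing $k$ with $K-1-k$. To these two orientations we attach

$$(\varphi,\psi)=(z-\alpha,\,1)\qquad\text{and}\qquad(\varphi,\psi)=(1-\alpha z,\,z),$$

respectively. For chain $i$, define

$$\theta_{ia}=\varphi^a\,\psi^{L_i-a}\,t_{a+1}\cdots t_L,\qquad 0\le a\le L_i .$$

*Lemma 3:* In either orientation, $w$ is silent if and only if

$$\sum_{a=0}^{L_i}(\theta_{ia}\star w^{ia})_k=0\qquad\text{for all } i \text{ and } 0\le k<K-L_i. \tag{5}$$

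Moreover, $(A,C)$ is observable over any horizon $K\ge L$.

*Proof:* See Appendix B. ∎

The potential $G$ enters through the size of these polynomials. Define the continuous function

$$W(z)=\int_0^1\ln\max\{|\varphi(z)|,\ t(x)|\psi(z)|\}\,dx .$$

Since $t_a$ is nondecreasing, $\max_a|\theta_{ia}|$ equals $\prod_{j\le L_i}\max\{|\varphi|,t_j|\psi|\}$, up to a possible factor $t_L$. Comparing with the integral gives, uniformly on compact sets,

$$\max_a|\theta_{ia}(z)|=e^{LW(z)+o(L)} . \tag{6}$$

By Jensen's formula, $W=\int\ln|z-\lambda|\,d\mu$ in the forward orientation and $W=\int\ln|1-\lambda z|\,d\mu$ in the backward one. These functions agree on $\mathbb T$. Let $\mathcal PW$ be their common harmonic extension from $\mathbb T$ to the disc. Extending each logarithm separately gives, for $|z|<1$,

$$\mathcal PW(z)-W(z)=\begin{cases}G(z)&\text{forward},\\ G(1/z)&\text{backward}.\end{cases} \tag{7}$$

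In particular, $G$ is continuous on the sphere and vanishes on $\mathbb T$.

### B. Case 1: Readout Below the Threshold

*Theorem 4 (Blind zone):* Let $0<c<2H$ and $p\le cn/\ell$. There is a constant $\tau>0$ such that w.h.p. the following holds for every horizon $K$, all data, and every minimizer $u^*$ of $(P1)$ or $(P2)$. For all $0\le k<K$ with $k\le\tau\min\{n/p,n^{1/3}\}$:

- if $\sup_{|z|<1}G>c/2$, then $\|u^*_k\|_0<s$;
- if $\sup_{|z|>1}G>c/2$, then $\|u^*_{K-1-k}\|_0<s$.

In particular, no input with $s$ active channels at both its first and last steps is recovered at any horizon.

*Proof:* Take $L=\min\{\lfloor n/p\rfloor-1,\lfloor n^{1/3}\rfloor\}$, so that $\ell\le(c+o(1))L$. Add rows to $C$ until (4) holds. A minimizer of the original problem also minimizes $(P1)$ for the enlarged $C$ and its own noiseless output, because that feasible set is smaller. So it suffices to treat $(P1)$ under (4).

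Choose an orientation for which the function in (7) exceeds $c/2$ somewhere. For some $\delta>0$, it then exceeds $c/2+2\delta$ on a fixed closed disc $\Delta\subset\{|z|<1\}$ of positive radius.

*Lemma 5 (Cheap cancellation):* For every $K$, $z\in\Delta$ and $b\in\mathbb R^n$, there are $d_k\in\mathbb C^n$ such that $(z^kb-d_k)_{k<K}$, in the chosen orientation, is silent and

$$\sum_k\|d_k\|\le e^{-L(\mathcal PW-W)(z)+o(L)}\|b\| .$$

The term $o(L)$ is uniform in $K$, $z$ and $b$.

*Proof:* See Appendix C. ∎

W.h.p. the first $2n$ columns of $B$ have least singular value at least $1/3$. Also, $\|Bv\|\le2\sqrt s$ for every $v\in\{0,\pm1\}^m$ with $s$ nonzero entries. This follows from a union bound, since $s\ln m=o(n)$.

By linear programming duality, there is a sequence $(\gamma_k)$ with entries in $[-1,1]$ that agrees with the signs of $u^*$ on its support and satisfies

$$\sum_k\gamma_k^Th_k=0\qquad\text{whenever }(Bh_k)\text{ is silent}. \tag{8}$$

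Suppose $\|u^*_j\|_0\ge s$. Let $v$ be the sign vector of $s$ of its nonzero entries, and put

$$\Phi(z)=\frac1s\sum_k(\gamma_k^Tv)z^k .$$

All coefficients of $\Phi$ lie in $[-1,1]$, and the $j$th equals $1$.

For $z\in\Delta$, apply Lemma 5 to $b=Bv$. Solve $Bh'_k=d_k$ using the first $2n$ columns, so that $\|h_k'\|_1\le3\sqrt{2n}\,\|d_k\|$. Equation (8), with $h_k=z^kv-h'_k$, gives

$$|\Phi(z)|\le \frac{\|h'\|_1}{s}\le\sqrt{n/s}\;e^{-(c/2+2\delta)L+o(L)}\le e^{-\delta L}.$$

Fix $\rho\in(1/2,1)$ with $\Delta\subset\{|z|<\rho\}$. On that larger disc, $|\Phi|\le1/(1-\rho)$. The two-constants theorem now gives $|\Phi|\le e^{-\omega\delta L}/(1-\rho)$ on $|z|\le1/2$, where $\omega>0$ depends only on $\Delta$ and $\rho$. Cauchy's estimate for the $j$th coefficient yields

$$1\le 2^je^{-\omega\delta L}/(1-\rho).$$

Hence $j$ exceeds a fixed positive multiple of $L$. ∎

### C. Case 2: Readout Above the Threshold

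Recovery rests on an estimate for a single time window.

*Lemma 6 (Window inequality):* Fix $c,\eta>0$ and let $L=\lceil\ell/c\rceil$ in (4). There is an integer $J=O(L)$ such that, with $K_0=4J+2L$, the following holds w.h.p. Whenever $(Bh_k+d_k)_{k<K_0}$ is real and silent, with $\|d_k\|\le\delta$,

$$\sum_{0\le k<K_0}\|h_k\|\le e^{(H+\eta)L}\left(\frac{\|h\|_1}{\sqrt n}+\delta\right), \tag{9}$$

$$\sum_{J\le k<K_0-J}\|h_k\|\le e^{\eta L}\left(\frac{\|h\|_1}{\sqrt n}+\delta\right). \tag{10}$$

*Proof:* See Appendix D. ∎

*Theorem 7 (Noisy and noiseless recovery):* Let $c>2H$, $p\ge cn/\ell$ and $\eta'>0$. There is a constant $\kappa$ such that w.h.p. the following holds for every $K\ge\kappa\ell$, every initial state, every input with $\|\bar u_k\|_0\le s$, and all noise with $\|e_k\|\le\epsilon$. Every minimizer of $(P2)$ satisfies

$$\frac1K\sum_{k=0}^{K-1}\|u_k^*-\bar u_k\|\le\left(\frac ns\right)^{H/c+\eta'}\frac{\epsilon}{\sigma_{\min}(C)} . \tag{11}$$

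For $\epsilon=0$, the true states and inputs are the unique minimizer of $(P1)$.

*Proof:* Take $L=\lceil\ell/c\rceil$ and $\eta>0$ with $H+\eta<c/2$ and $\eta<c\eta'$. Let $C'$ consist of the first $\lfloor n/(L+\frac12)\rfloor$ rows of $C$. Put $h=u^*-\bar u$ and $Z=\sum_k\|h_k\|$.

Each state error lies within $2\epsilon/\sigma_{\min}(C)$ of $\ker C'$. Projecting the state errors onto $\ker C'$ shows that $(Bh_k+d_k)$ is silent for $C'$, for some $d_k$ with

$$\|d_k\|\le\delta:=2(1+\|A\|)\epsilon/\sigma_{\min}(C).$$

Since $\|u^*\|_1\le\|\bar u\|_1$, at least half of $\|h\|_1$ lies on the support of $\bar u$. Hence $\|h\|_1\le2\sqrt s\,Z$.

For $K\ge K_0$, cover the record by windows of length $K_0$ that start at multiples of $K_0/2$, together with one ending at $K-1$. Each time belongs to at most three windows. Summing (9) gives

$$Z\le e^{(H+\eta)L}\left(6e^{-\ell/2}Z+K\delta\right).$$

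The coefficient of $Z$ on the right tends to zero, and $\|A\|=O(1)$ w.h.p. This proves (11). When $\epsilon=0$ we obtain $h=0$, and observability (Lemma 3) gives the states. ∎

Theorems 4 and 7 together answer our question.

*Corollary 8 (Threshold):* Take the outputs successively from the rows of any deterministic invertible $n\times n$ matrix. Let $p^*$ be the least $p$ for which $(P1)$ recovers all initial states and all $s$-sparse inputs at some horizon $K\ge1$. Then

$$\frac{p^*\ln(n/s)}{n}\longrightarrow 2H\qquad\text{in probability.}$$

*Remark 9:* The noiseless theorem of [1, Sec. III-C] asserts recovery by $(P1)$ under RIP of $CB$ and a rank condition. Take (E1), where $H>0$. Let $C$ have independent $N(0,1/p)$ entries, with $p=\lfloor Hn/\ell\rfloor$. We check that both hypotheses hold.

First, $CC^T=(n/p)(I+o(1))$ and $s\ln m=o(p)$. The RIP constant $\delta_{2s}(CB)$ therefore tends to zero in probability [18, Ch. 9].

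Second, the rank condition holds if, for each sequence of supports of size $2s$, the map from initial state and input to output is injective. For each such sequence, injectivity means that some minor, a polynomial in $(A,B,C)$, is nonzero. It thus holds almost surely if it holds for one network. Drive $2s$ directly observed, memoryless nodes through a Vandermonde matrix, and arrange the other nodes in an undriven shift register observed at its end. This network has the property whenever $p\ge2s+1$ and $K\ge n$.

So the hypotheses hold, and $2s+1$ outputs already determine the input. Yet $(P1)$ fails, by Theorem 4 applied conditionally on $C$. The argument in [1] excludes competing $s$-sparse solutions, but a minimizer of $(P1)$ need not be $s$-sparse. The uniqueness lemma of [1] is unaffected.

### D. Case 3: Inputs That Avoid the Ends of the Record

*Theorem 10 (Guard intervals):* Let $c>0$ be arbitrary and $p\ge cn/\ell$. There is a constant $\kappa$ such that w.h.p., for all $K\ge\kappa\ell$, Problem $(P1)$ recovers every initial state and every $s$-sparse input that vanishes during the first and last $\kappa\ell$ steps.

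*Proof:* Use the preceding proof with $\eta<c/2$ and $\kappa\ell\ge K_0$. The middle parts of the windows cover $J\le k<K-J$, which contains the support of $\bar u$. By (10),

$$\|h\|_1\le2\sqrt s\sum_{J\le k<K-J}\|h_k\|\le6e^{\eta L-\ell/2}\|h\|_1 .$$

Hence $h=0$, and observability gives the states. ∎

For $p\sim cn/\ell$ with $0<c<2H$, guard intervals of order $n/p$ are therefore both necessary and sufficient.

## IV. Examples

### A. Example 1: The Best Gain of a Gaussian Network

If $\alpha=0$, then $W$ is radial and nondecreasing in both orientations, and $\mathcal PW$ is constant. Hence

$$H=\max\{G(0),G(\infty)\}=\max\left\{\int\ln^+\frac1{|\lambda|}\,d\mu,\ \int\ln^+|\lambda|\,d\mu\right\}.$$

The threshold then has the form of a data-rate condition: $\frac p2\ln(n/s)$ must exceed the entropy of the dynamics in both directions of time. For (E1),

$$\frac{p^*\ln(n/s)}n\longrightarrow\begin{cases}1-2\ln g,& g\le1,\\ g^{-2},&1\le g\le\sqrt e,\\ g^{-2}+2\ln g-1,& g\ge\sqrt e .\end{cases}$$

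The minimum is $1/e$, at $g=\sqrt e$. Weaker recurrence loses the beginning of the record first, and stronger recurrence loses the end first. This contrasts with the fully observed case, where the error bound of [1] favors $A=0$.

### B. Example 2: Orthogonal Networks

For $A=gU$ with $U$ Haar orthogonal, $t\equiv g$ and $H=|\ln g|$. At unit gain, $o(n/\ell)$ outputs suffice, which no Gaussian network achieves. In general, $H=0$ exactly when $\mu$ is carried by the unit circle.

### C. Example 3: Rate-Based Networks

With equal time constants, the discretized rate model of [1] has $A=(1-\varepsilon)I+\varepsilon M_0$. Here $\varepsilon\in(0,1]$ is the step divided by the time constant. Let $M_0$ be Gaussian with gain $g_0<1$, and note that scaling $B$ does not affect $(P1)$.

The spectrum is stable, and $G$ attains its maximum on the support of $\mu$. For $|z-\alpha|=\varepsilon g_0x$ with $x\le1$, we have $G(z)=\ln|1-\alpha z|-\ln(\varepsilon g_0)+(1-x^2)/2$. Therefore

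$$H=\max_{0\le x\le1}\left\{\ln\left(\frac{2-\varepsilon}{g_0}+(1-\varepsilon)x\right)+\frac{1-x^2}2\right\}.$$

Stronger recurrence lowers the threshold, while faster sampling raises it. As $\varepsilon\to0$, both entropies of Example 1 tend to zero, but $H$ stays above $1/2$. Entropy alone thus does not determine the threshold.

## V. Conclusion

### A. Summary

In an isotropic recurrent network with unknown initial state, ℓ1 recovery needs $(2H+o(1))\,n/\ln(n/s)$ outputs. With more, all sparse inputs are recovered stably. With fewer, one end of the record is lost at every horizon.

### B. Implications and Future Work

A recovery criterion for small readouts must depend on the scale of $A$. Our results are asymptotic in $\ln(n/s)$, so their constants may be only a rough guide for networks of moderate size. We have not determined the order of $p^*$ when $H=0$. We also do not know whether (3) governs symmetric networks, or networks with separate excitatory and inhibitory populations.

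## Appendix A: Proof of Lemma 2

*Step 1: The staircase.* Put $V_L=\mathbb R^n$, $V_{L-1}=\ker C$, and $V_{a-1}=\{x\in V_a:Mx\in V_a\}$ for $a<L$. Then $MV_{a-1}\subset V_a$. Let $P_a$ be the orthogonal projection onto $E_a=V_a\ominus V_{a-1}$, and put $T_a=P_aM|_{E_{a-1}}$. For $1\le a\le L$ we have $V_{a-2}=V_{a-1}\cap\ker P_aM$, and so

$$P_aMx=T_aP_{a-1}x+\sum_{b\ge a}P_aMP_bx. \tag{12}$$

Put $a_0=\lfloor\sqrt L\rfloor$, $\sigma_a=\sigma_{\min}(T_a)$ and $\beta_a=\max_{b\ge a}\|P_aMP_b\|$. We claim that w.h.p. $V_{-1}=0$, $\dim V_a=n_a:=q+ap$, and:

- **(i)** $\|M\|=O(1)$ and $\|M|_{V_{2a_0}}\|\le t(0)+o(1)$.
- **(ii)** $\sigma_a\ge c_0t_a$ for all $a\ge1$, with $c_0>0$ constant.
- **(iii)** Uniformly for $a>a_0$, $\beta_a=o(1)$ and every singular value of $T_a$ is $t_a+o(1)$.

Reveal $P_LM,P_{L-1}M,\dots$ in turn. Just before $P_aM$ is revealed, the spaces $V_{a-1},\dots,V_L$ are known. We use the fact that a standard Gaussian $j\times j'$ matrix has all its singular values in

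$$\left[\,|\sqrt j-\sqrt{j'}|-u,\ \sqrt j+\sqrt{j'}+u\,\right]$$

except with probability $2e^{-u^2/2}$ [18, Ch. 9]. We take $u=0.1\sqrt p$, which permits a union bound over all $O(L^2)$ blocks. Since $p/2\le q\le2p/3$, the quantity $|\sqrt{n_{a-1}}-\sqrt p|-u$ is at least a constant times $\sqrt{ap}$.

In (E1), the unrevealed rows remain independent Gaussians. Apply the Gaussian bound to the $p\times n_{a-1}$ matrix $P_aM|_{V_{a-1}}$, to the $p\times p$ blocks $P_aMP_b$ with $b\ge a$, and to $M:V_{2a_0}\to V_{2a_0+1}$. This gives the dimensions and (i)–(iii).

In (E2), the unrevealed part $P_{V_a}M$ remains invariant in law under rotations of $V_a$ acting on the left. Thus $\sigma_a$ is at least $\sigma_{\min}(D)$ times the least singular value of a $p\times n_{a-1}$ corner of a Haar matrix of order $n_a$. Write its $p$ rows as $(\Gamma\Gamma^T)^{-1/2}\Gamma$, with $\Gamma$ a Gaussian $p\times n_a$ matrix. The Gaussian bound then gives (ii) and the dimensions.

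For the remaining claims we use a standard consequence of concentration on the sphere and a net argument. If $Y$ is symmetric of order $d$, its compression to a uniform $j$-dimensional subspace equals

$$\frac{\operatorname{tr}Y}{d}\,I+O\!\left(\|Y\|\sqrt{j/d}\right) \tag{13}$$

except with probability $2e^{-j}$. Apply this on $V_a$ to $MP_{V_{a-1}}M^T$ and to $P_{V_a}MP_bM^TP_{V_a}$. We obtain

$$T_aT_a^T=\frac{\|M|_{V_{a-1}}\|_F^2}{n_a}I+O(a^{-1/2}),\qquad \beta_a=O(a^{-1/4}).$$

It remains to identify the trace. For the inner product $\langle Dx,Dy\rangle$, the map $M:V_{a-1}\to V_a$ is conditionally a Haar isometry. So $DV_{a-2}$ is uniform in $DV_{a-1}$. By induction, each $DV_a$ with $a<L$ is uniform in $D\ker C$.

The squared singular values of $M|_{V_a}$ are the reciprocal eigenvalues of the compression of $(DD^T)^{-1}$ to $DV_a$. By interlacing, the compression to $D\ker C$ has limiting law $\tilde\nu$, the image of $\nu$ under $y\mapsto1/y$.

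If $n_a/n\to0$, then (13) shows that all singular values of $M|_{V_a}$ tend to $t(0)$. This proves (i). If $n_a/n\to x>0$, asymptotic freeness and the free compression formula [19] give a limiting law with S-transform $\mathcal S_{\tilde\nu}(xz)$. The mean reciprocal of a law is the value of its S-transform at $-1^+$ [16], and $\mathcal S_{\tilde\nu}(z)=1/\mathcal S_\nu(-1-z)$ [20]. Hence

$$\|M|_{V_a}\|_F^2/n_a\to\mathcal S_{\tilde\nu}(-x)=t(x)^2 .$$

The left side is bounded and is an $O(1)$-Lipschitz function of the underlying rotation. It therefore lies within $n^{-1/4}$ of its mean, except with probability $e^{-\Omega(\sqrt n)}$. The means converge along every sequence of indices with $n_a/n$ convergent, so the approximation is uniform in $a$. This proves (iii).

The rest of the proof is deterministic. In both ensembles, $1/t_1=O(\sqrt L)$ and $\sum_a1/t_a=O(L)$. Fix $\rho>1$ and put $\rho'=\rho/(\rho-1)$. Let $\xi_1,\dots,\xi_q$ be an orthonormal basis of $E_0$. Let $\xi_{q+1},\dots,\xi_p$ be an orthonormal basis of $E'=E_1\ominus T_1E_0$.

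*Step 2: The bound on $Q$.* Define

$$N(x)=\max\Big\{\rho^{a_0}\|x\|,\ \max_{a>a_0}\rho^a\|P_ax\|\Big\}.$$

Let $x\in V_{j-1}$. For $a_0<a\le j$, equation (12) and (iii) give

$$\rho^a\|P_aMx\|\le(\rho\|T_a\|+\rho'\beta_a)N(x)\le(\rho t_j+o(1))N(x).$$

For $a>j$ the left side vanishes. Splitting $x$ at $V_{2a_0}$ and using (i) gives

$$\rho^{a_0}\|Mx\|\le\big(t(0)+o(1)+\rho'\rho^{-a_0}\|M\|\big)N(x).$$

Thus $N(Mx)\le(\rho t_j+o(1))N(x)$. Iterate from $\xi\in V_1$, using $\sum1/t_j=O(L)$ to absorb the errors. For $a=L$, bound the last factor by $\|M\|$. This gives $\|M^a\xi\|\le\rho^Le^{o(L)}\pi_a\|\xi\|$ for all $a\le L$. Therefore $\|Q\|\le\rho^Le^{o(L)}$.

*Step 3: The bound on $Q^{-1}$.* Define weights and seminorms by

$$\omega_0=1,\qquad\frac{\omega_a}{\omega_{a-1}}=\max\left\{\rho,\frac{t_a+\rho'\beta_a}{\sigma_a}\right\},\qquad|x|_j=\max_{a\ge j}\omega_a\|P_ax\| .$$

The ratio is $O(\sqrt L)$ for $a\le a_0$, and at most $\rho(1+o(1)/t_a)$ otherwise. So $\omega_L\le\rho^Le^{o(L)}$. We claim that

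$$|Mx+\zeta|_j\ge t_j|x|_{j-1}\qquad(x\in V_{L-1},\ \zeta\in E',\ 1\le j\le L). \tag{14}$$

Let the maximum defining $|x|_{j-1}$ be attained at index $a-1$, where $j\le a\le L$. The vector $P_a\zeta$ is orthogonal to the range of $T_a$. So (12) gives

$$\omega_a\|P_a(Mx+\zeta)\|\ge\left(\frac{\omega_a}{\omega_{a-1}}\sigma_a-\rho'\beta_a\right)|x|_{j-1}\ge t_a|x|_{j-1}.$$

Since $t_a\ge t_j$, this proves (14).

Now let $x=\sum_{a=0}^LM^ax_a$, with $x_a\in E_0\oplus E'$ and $x_L\in E_0$. Put $z_a=\sum_{b\ge a}M^{b-a}x_b\in V_{L-a}$ and $z_{L+1}=0$. For $a\ge1$, let $\zeta$ be the $E'$ component of $x_{a-1}$. Then

$$x-M^{a-1}(Mz_a+\zeta)\in V_{a-1}.$$

Applying (14) $a$ times gives $|x|_a\ge\pi_a|z_a|_0$, and hence $\pi_a\|z_a\|\le(L+1)\omega_L\|x\|$. Since $z_0=x$ and $x_a=z_a-Mz_{a+1}$, we obtain $\pi_a\|x_a\|\le\rho^Le^{o(L)}\|x\|$.

The $n$ vectors $b_{ia}$ are therefore independent, and $\|Q^{-1}\|\le\rho^Le^{o(L)}$. The $n-p$ vectors with $a<L_i$ lie in $\ker C$, so they span it. Finally, $Q$ does not depend on $\rho$, and $\rho>1$ was arbitrary. ∎

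## Appendix B: Proof of Lemma 3

Consider the forward orientation. Since $Mb_{i,a-1}=t_ab_{ia}$, silence means that

$$w^{ia}=(z-\alpha)\star r^{ia}-t_ar^{i,a-1}\quad(0\le a\le L_i),\qquad r^{i,-1}=r^{i,L_i}=0 . \tag{15}$$

Apply $\theta_{ia}\star$ and sum over $a$. The sum telescopes, because $(z-\alpha)\theta_{ia}=t_{a+1}\theta_{i,a+1}$. This gives (5).

Conversely, suppose (5) holds. Extend $w$ to all $k\ge0$ so that (5) continues to hold, by solving successively for the new entries of $w^{i,L_i}$. This is possible because $\theta_{i,L_i}$ has degree exactly $L_i$. Starting from $r^{i,L_i}=0$, use (15) for $a=L_i,\dots,1$ to define $r^{i,L_i-1},\dots,r^{i0}$. The remaining equation, for $a=0$, follows from (5) by the same telescoping.

For $w=0$ and $K\ge L$, this downward recursion forces $r_0=0$, which is observability. Reversing time replaces $\theta_{ia}(z)$ by $z^{L_i}\theta_{ia}(1/z)$, which is the backward family. ∎

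## Appendix C: Proof of Lemma 5

Fix a chain $i$. The sum $\sum_a|\theta_{ia}|^2$ is positive on $\mathbb T$. By the Fejér–Riesz theorem, there is a real polynomial $F_i$ of degree at most $L$, with no zero in the closed disc, such that

$$F_i(\zeta)F_i(1/\zeta)=\sum_a\theta_{ia}(\zeta)\theta_{ia}(1/\zeta).$$

The function $\ln|F_i|$ is harmonic in the disc, so (6) gives $|F_i(z)|=e^{L\mathcal PW(z)+o(L)}$. Put $\beta_i=\sum_a\theta_{ia}(z)b^{ia}$, and define $d$ by

$$\sum_{k\ge0}d_k^{ia}\zeta^k=\frac{\beta_i}{F_i(z)}\cdot\frac{\theta_{ia}(\zeta)}{F_i(\zeta)(1-z\zeta)} . \tag{16}$$

On generating functions, $f\star$ multiplies by $f(1/\zeta)$ and discards negative powers. Hence

$$\sum_a(\theta_{ia}\star d^{ia})_k=\frac{\beta_i}{F_i(z)}\,F_i(z)z^k=\beta_iz^k .$$

The sequence $(z^kb)$ gives the same value. By Lemma 3, every initial segment of $(z^kb-d_k)$ is silent.

The second factor in (16) is rational of degree at most $L+1$, and is bounded on $\mathbb T$ by $1/(1-|z|)$. A rational function of degree $j$ with no pole in the closed disc has Taylor coefficients of ℓ1 norm at most $2j+1$ times its maximum on $\mathbb T$ [21]. So the coefficients of this factor have ℓ1 norm $O(L)$.

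The factor depends on $i$ only through $L_i$, which takes two values. Summing over these values and over $a$ gives

$$\sum_k\|d_k\|\le O(L^2)\,\|Q\|\,\|\beta\|\max_i|F_i(z)|^{-1}.$$

Finally, $\|\beta\|\le e^{LW(z)+o(L)}\|Q^{-1}b\|$ by (6). Lemma 2 completes the proof. ∎

## Appendix D: Proof of Lemma 6

We use only the chains $i\le q$, and write $\theta_a$ for their common polynomials. It suffices to prove the lemma with $7\eta$ in place of $\eta$.

*Step 1: A Bézout identity.* Let $\Omega$ be a fixed bounded disc or annulus, and let $F$ be entire. In either orientation, we construct holomorphic functions $g_a$ on $\Omega$ with

$$\sum_{a=0}^Lg_a\theta_a=F,\qquad\sup_\Omega|g_a|\le L^{O(1)}\sup_\Omega\frac{|F|}{\max_b|\theta_b|}. \tag{17}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\chi_0=0$, $\chi_{L+1}=1$, and

$$\chi_a=\chi\!\left(L\ln\frac{|\varphi|}{t_a|\psi|}\right),\qquad1\le a\le L .$$

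These functions are smooth on $\mathbb C$, since $\varphi$ and $\psi$ have no common zero. Note that

$$\varphi\theta_a=t_{a+1}\psi\theta_{a+1}. \tag{18}$$

On the supports of $\chi_{a+1}-\chi_a$ and of $\bar\partial\chi_a$, we have $t_a\le|\varphi/\psi|\le e^{1/L}t_{a+1}$. The lower bound is omitted for $a=0$, and the upper bound for $a=L$. By (18), $|\theta_a|\ge e^{-1}\max_b|\theta_b|$ on these supports.

On the support of $\bar\partial\chi_a$, moreover, $t_a\le|\varphi/\psi|\le e^{1/L}t_a$. There $1/|\psi|=O(1)$ and $1/|\varphi|=O(\sqrt L)$, so $|\bar\partial\chi_a|\le L^{O(1)}$.

Solve $\bar\partial v_a=F\,\bar\partial\chi_a/(\psi\theta_a)$ on $\Omega$ by the Cauchy transform, which is bounded in the supremum norm. Take $v_0=0$, and set

$$g_a=(\chi_{a+1}-\chi_a)\frac F{\theta_a}+\psi v_a-\frac{\varphi\,v_{a+1}}{t_{a+1}},$$

omitting the last term for $a=L$. By (18), $\bar\partial g_a=0$, and the terms containing $v$ cancel in $\sum g_a\theta_a$. This proves (17).

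*Step 2: Finite filters.* On $\mathbb T$, the function $W$ is continuous and invariant under conjugation. Choose a real polynomial $\Psi$ with $|\operatorname{Re}\Psi-W|\le\eta$ on $\mathbb T$. By (7) and continuity, there is $\rho>1$ such that, in both orientations,

$$\operatorname{Re}\Psi-W\le H+2\eta\ \text{ on }|z|<\rho,\qquad\operatorname{Re}\Psi-W\le2\eta\ \text{ on }\rho^{-1}<|z|<\rho .$$

Apply Step 1 with $F=e^{L\Psi}$ on each domain, and use (6). Let $\hat g_a$ be the Taylor or Laurent series of $g_a$, truncated to exponents of modulus at most $J$. Let $f$ be the Taylor polynomial of degree $J$ of $e^{-L\Psi}$.

All the functions involved are bounded by $e^{O(L)}$ on a fixed neighborhood of $\mathbb T$, so the truncation errors on $\mathbb T$ are at most $e^{O(L)}\rho^{-J}$. Take $J$ to be a sufficiently large constant multiple of $L$. Then on $\mathbb T$, for large $L$,

$$|f\theta_a|\le e^{2\eta L},\qquad\Big|\sum_a\hat g_af\theta_a-1\Big|\le e^{-(H+1)L}. \tag{19}$$

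Also $|\hat g_a|\le e^{(H+3\eta)L}$ for the disc solution, and $|\hat g_a|\le e^{3\eta L}$ for the annulus solution.

For $h=(h_k)_{k<K_0}$, define a matrix $X_h$ as follows. Its rows are indexed by an orientation and a time $0\le k<K_0-J-L$. Its columns are indexed by pairs $(a,j)$, with $0\le a\le L$ and $1\le j\le m$. The entry is channel $j$ of $((f\theta_a)\star h)_k$ in that orientation.

Apply $\sum_a\hat g_a\star$, using the disc solution, to the sequences $(f\theta_a)\star h$. By (19), this reproduces $h$ on $0\le k<K_0/2$, with error at most $e^{-(H+1)L}\|h\|$. The two orientations cover the window. Absorbing the error gives

$$\|h\|\le e^{(H+4\eta)L}\|X_h\|_F . \tag{20}$$

The annulus solution likewise reproduces $h$ on $J\le k<K_0/2$ in each orientation. Bounding its error by means of (20) gives

$$\Big(\sum_{J\le k<K_0-J}\|h_k\|^2\Big)^{1/2}\le2e^{4\eta L}\|X_h\|_F . \tag{21}$$

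*Step 3: The afferent weights.* Condition on $M$. Let $R$ be the matrix with entries

$$R_{(a,j),i}=\sqrt n\,(Q^{-1}B)_{(i,a),j},\qquad i\le q .$$

As a vector, $R$ is centered Gaussian. By Lemma 2, its covariance has eigenvalues between $e^{-o(L)}$ and $e^{o(L)}$. We can therefore write $X_hR$, as a vector, in the form $\mathcal V_h\xi$. Here $\xi$ is standard Gaussian, $\mathcal V_h$ is linear in $h$, and

$$\|\mathcal V_h\|\le e^{o(L)}\|X_h\|_F,\qquad\|\mathcal V_h\|_F\ge e^{-o(L)}\sqrt q\,\|X_h\|_F .$$

By (19) and Parseval's identity, $\|X_h\|_F\le e^{2\eta L+o(L)}$ when $h$ is one of the $N=mK_0$ coordinate vectors. So there is $\Lambda=e^{2\eta L+o(L)}$ such that $\|\mathcal V_h\|/\Lambda$ is dominated by a Hilbert seminorm of $h$ in which all coordinate vectors have length at most one.

Consider the set

$$\mathcal A=\{\mathcal V_h/\Lambda:\ \|h\|_1\le1,\ \|\mathcal V_h\|_F=\Lambda\varrho\},\qquad\varrho=\ln^2N .$$

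Its members have operator norm at most one. Maurey's empirical method and the volume bound give covering numbers in operator norm with

$$\ln\mathcal N(\mathcal A,u)=O\big(\min\{u^{-2}\ln N,\ N\ln(1+4/u)\}\big).$$

Thus the Dudley integral $I=\int_0^1\sqrt{\ln\mathcal N(\mathcal A,u)}\,du$ is $O(\ln^{3/2}N)$.

For a set of matrices with operator norm at most one and Frobenius norm $\varrho$, [15, Theorem 3.1] gives absolute constants $c_1,c_2$ such that, for all $x>0$,

$$\Pr\Big\{\sup_{V\in\mathcal A}\big|\|V\xi\|^2-\varrho^2\big|\ge c_1(I^2+I\varrho+\varrho)+x\Big\}\le2\exp\Big(-c_2\min\Big\{\frac{x^2}{(I+\varrho)^2},x\Big\}\Big).$$

Taking $x=\varrho^2/2$ shows that w.h.p. $\|V\xi\|\ge\varrho/2$ for all $V\in\mathcal A$. By homogeneity, every $h$ then satisfies

$$\|\mathcal V_h\|_F\le\Lambda\varrho\|h\|_1+2\|X_hR\|_F . \tag{22}$$

Suppose now that $(Bh_k+d_k)$ is silent. By Lemma 3, the entries of $X_hR$ are $-\sqrt n\sum_a((f\theta_a)\star d^{ia})_k$. Hence $\|X_hR\|_F\le\sqrt n\,e^{2\eta L+o(L)}\delta$. We also have $n/q=O(L)$, and $\varrho=e^{o(L)}$ by (2). So (22) gives

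$$\|X_h\|_F\le e^{2\eta L+o(L)}\left(\frac{\|h\|_1}{\sqrt n}+\delta\right).$$

Insert this into (20) and (21), and apply the Cauchy–Schwarz inequality over the $K_0=O(L)$ times. This yields (9) and (10), with $7\eta$ in place of $\eta$. ∎
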